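# Optimal regularity and smooth transition for Lipschitz minimizers of multiple integrals with a moving hyperplane kink

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-smooth Lagrangian; Optimal regularity; Two-phase problem; Hydrothermal optimization

**Abstract.** We study scalar variational integrals, in any number of variables, whose Lagrangian is smooth and strongly convex in the gradient on each side of a moving hyperplane $b(x)\cdot\nabla u=f(x,u)$ and has a convex corner along it. We prove that locally Lipschitz minimizers are locally of class $C^{1,1/2}$. On almost every integral curve of $b$, the quantity $b\cdot\nabla u-f$ changes sign only by vanishing on an interval. In two or more variables, an explicit minimizer shows that the exponent $1/2$ is optimal and that exceptional curves occur.

## 1. Introduction

The scheduling of a pumped-storage plant leads to the problem

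$$\min\int_0^T\Psi\big(P_d(t)-H(t,z,z')\big)\,dt=\min\int_0^TL(t,z,z')\,dt, \tag{$P_1$}$$

with fixed end points. Here $\Psi$ is the thermal cost, $P_d$ the demand, $H$ the hydraulic power and $z$ the discharged volume. Pumping consumes more power than generation returns, so $L_{z'}$ jumps at $z'=0$. Bayón, Grau, Ruiz and Suárez obtained the following *smooth transition* result (compare the inactivation principle of [2]).

**Theorem 1** ([1, Theorem 4]). *Let $L$ and $L_z$ be continuous, and let $L_{z'}(t,z,\cdot)$ be strictly increasing with a single jump, at $0$. The derivative of a piecewise $C^1$ solution of $(P_1)$ is continuous, and it changes sign only through an interval on which it vanishes.*

They close their paper by asking about a jump located along $z'=f(t,z)$.

In several variables, the set $\{z'=0\}$ may be generalized either to a point or to a hyperplane. The first choice gives the Bingham-type problem

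$$\min\int\big(\tfrac12|\nabla u|^2+|\nabla u|\big)\,dx. \tag{$P_2$}$$

**Theorem 2** (Tsubouchi [3]). *Local minimizers of $(P_2)$ are of class $C^1$.*

Only the second choice keeps two operating modes. It arises for a continuum of plants, labelled by $y$ and coupled to their neighbours, with Lagrangian

$$\Psi\big(P_d-H(t,y,u,u_t)\big)+\tfrac12|\nabla_yu|^2. \tag{1.1}$$

It also arises for the directional total variation $\frac12|\nabla u|^2+|b(x)\cdot\nabla u|$.

The results of [3] require the Lagrangian to be twice differentiable away from one point. For strongly convex autonomous Lagrangians, De Silva and Savin [4] obtain $C^1$ regularity in the plane. In dimension four, Mooney [5] shows that strict convexity does not give $C^1$ regularity. The continuity theorems of [6,7] concern equations whose ellipticity degenerates. We know of no earlier Hölder estimate for the gradient across a hyperplane kink in several variables.

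This paper determines the optimal interior regularity of Lipschitz minimizers for one moving hyperplane kink, with smooth data and strong convexity on both sides (Theorem 3). It then proves the corresponding smooth transition (Theorem 4). The one-variable case answers the question of [1] for such Lagrangians, in the absence of inequality constraints. Finally, examples show that the results are sharp (Theorem 5).

The proof compares the two modes at different instants, in cylinders of duration $h$ and width $h^2$. The comparison descends from the monotonicity formula of Alt, Caffarelli and Friedman [8] and rests on the Friedland–Hayman inequality [9]. Bounded right-hand sides were first handled by Caffarelli, Jerison and Kenig [10], and overlapping supports occur in competition systems [11]. In our problem the right-hand sides are in divergence form, at a critical exponent. The two modes also obey different operators, a known obstacle to such formulas [12]. We overcome it by normalizing each operator separately, with maps that move points only along the time lines relative to each other.

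## 2. Statement and resolution of the problem

Let $\Omega\subset\mathbb R^n$ be open, $n\ge1$. Let $b:\Omega\to\mathbb R^n\setminus\{0\}$, $f(x,u)$ and $L_\pm(x,u,p)$ be of class $C^\infty$, and set

$$L=L_\pm\quad\text{where }\pm\big(b(x)\cdot p-f(x,u)\big)\ge0.$$

We assume:

- **(H1)** $D_p^2L_\pm$ is positive definite where $\pm(b\cdot p-f)\ge0$.
- **(H2)** Where $b\cdot p=f$, we have $L_+=L_-$ and $(D_pL_+-D_pL_-)\cdot b>0$.

For smooth data, (1.1) satisfies these conditions if $\Psi',\Psi''>0$ and $H$ is concave in $u_t$, with positive slopes and a single corner, at $0$.

The problem is

$$\min\int_\Omega L(x,u,\nabla u)\,dx. \tag{$P_3$}$$

By a *solution* we mean a locally Lipschitz function whose integral cannot be lowered by a compactly supported Lipschitz variation. For $\frac12|p|^2+|p_1|$, every $H^1$ local minimizer is locally Lipschitz [13].

**Theorem 3.** *Under (H1) and (H2), every solution of $(P_3)$ belongs to $C^{1,1/2}_{\rm loc}(\Omega)$. Its norm near a point is bounded in terms of the data and a local bound for $|u|+|\nabla u|$.*

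The proof has five stages.

### Stage I: The Euler–Lagrange inclusion

Choose local coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ in which $b=e_1$. Let $\Phi_t=f(t,y,\Phi)$ with $\Phi(0,y,s)=s$, and write $u=\Phi(x,\tilde u)$. Then $u_t-f=\Phi_s\tilde u_t$, with $\Phi_s>0$. Both changes act affinely on $p$ and preserve (H1) and (H2).

We may therefore assume that $b=e_1$ and $f=0$. After a dilation, $u$ is defined on $\overline B_2$, with $|\nabla u|\le M$. We write

$$w=u_t,\qquad w^\pm=\max\{\pm w,0\},\qquad p=(p_1,p').$$

Constants $c,C>0$ depend only on the data and the bounds for $u$. Centres lie in $B_1$, and radii are small enough for all sets considered to lie in $B_2$. The mean over $B_r$ is denoted by $\langle\cdot\rangle_r$, and suprema are essential suprema.

Define

$$\lambda(x,u,p')=\tfrac12(\partial_{p_1}L_+-\partial_{p_1}L_-)(x,u,0,p')\ge c,$$

$$V=D_pL_\pm\mp\lambda e_1,\qquad g=\partial_uL_\pm\qquad\text{for }\pm p_1\ge0.$$

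By (H2), $V$, $g$ and their derivatives in $(x,u)$ are continuous across $p_1=0$, hence locally Lipschitz. From now on they are evaluated at $(x,u,\nabla u)$.

The one-sided first variations in the directions $\pm\varphi$ give

$$\Big|\int(g\varphi+V\cdot\nabla\varphi)+\int_{\{w\ne0\}}\lambda\operatorname{sign}(w)\varphi_t\Big|\le\int_{\{w=0\}}\lambda|\varphi_t|.$$

The Hahn–Banach theorem provides a measurable $\chi$ such that

$$\operatorname{div}\sigma=g,\qquad \sigma=V+\lambda\chi e_1,\qquad|\chi|\le1,\qquad\chi=\pm1\text{ on }\{\pm w>0\}. \tag{2.1}$$

Only (2.1) will be used. It persists if we add variables on which $u$ and $\chi$ do not depend, and add their Dirichlet term to $L$. We therefore assume $n\ge3$.

**Lemma 1.** *We have $u\in H^2_{\rm loc}$, $\chi_t\in L^2_{\rm loc}$, $|\chi_t|\le C(1+|D^2u|)$ and*

$$\langle|D^2u|^2\rangle_r\le Cr^{-2}. \tag{2.2}$$

**Proof.** Let $D_\tau$ be a difference quotient. We have $\sigma\in\partial_pL$, the function $L$ is strongly convex on $\{|p|\le M\}$, and $V,\lambda$ are Lipschitz in $(x,u)$. Hence

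$$D_\tau\sigma\cdot D_\tau\nabla u\ge c|D_\tau\nabla u|^2-C.$$

For a cut-off function $\eta$ between $B_r$ and $B_{2r}$, (2.1) gives

$$\int\eta^2D_\tau\sigma\cdot D_\tau\nabla u=\int\sigma\cdot D_{-\tau}\big(D_\tau u\,\nabla\eta^2\big)+\int g\,D_{-\tau}(\eta^2D_\tau u).$$

Since $\sigma$, $g$ and $D_\tau u$ are bounded, the right side is at most $Cr^{n-2}+Cr^{-1}\int\eta|D_\tau\nabla u|$. Young's inequality yields (2.2). The assertions about $\chi$ follow from $\partial_t(\lambda\chi)=g-\operatorname{div}V$. $\square$

Set

$$\theta=\lambda\chi_t,\qquad A_\pm(x)=D_p^2L_\pm(x,u,\pm w^\pm,\nabla_yu).$$

The matrices $A_\pm$ are bounded and uniformly elliptic. Almost everywhere, $\theta=0$ on $\{w\ne0\}$ and $\nabla w=0$ on $\{w=0\}$. Expanding (2.1), we obtain

$$|A_\pm:D^2u+\theta|\le C\quad\text{on }\{\pm w\ge0\}. \tag{2.3}$$

Differentiating (2.1) in $t$, we obtain

$$\operatorname{div}(A_+\nabla w^+)-\operatorname{div}(A_-\nabla w^-)+\theta_t=\operatorname{div}G, \tag{2.4}$$

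where

$$G=ge_1-V_t-wV_u-\chi(\lambda_t+w\lambda_u)e_1.$$

The subscripts on $V$ and $\lambda$ denote partial derivatives in their explicit arguments. The field $G$ is bounded. As $\chi$ enters only its first component,

$$|\operatorname{div}G|\le C(1+|D^2u|). \tag{2.5}$$

Let $G_\pm$ be $G$ with $\chi$ replaced by $\pm1$. These are Lipschitz functions of $(x,u,\nabla u)$. If a compactly supported $\varphi\in H^1$ vanishes a.e. on $\{w^\pm=0\}$, then so does $\nabla\varphi$, and (2.4) gives

$$\int(A_\pm\nabla w^\pm\mp G_\pm)\cdot\nabla\varphi=0. \tag{2.6}$$

Thus $(w^\pm-k)^+$ satisfies Caccioppoli's inequality for every $k\ge0$. In particular,

$$r\langle|\nabla w^\pm|^2\rangle_r^{1/2}\le C\big(\sup_{B_{2r}}w^\pm+r\big). \tag{2.7}$$

### Stage II: Estimates along the time lines

Given a centre $x_0=(t_0,y_0)$, put

$$B'_r=\{|y-y_0|<r\},\qquad Q(h,r)=(t_0-h,t_0+h)\times B'_r,$$

$$m(h,r)=\min\Big\{\sup_{Q(h,r)}w^+,\ \sup_{Q(h,r)}w^-\Big\}.$$

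Thus $m$ measures the weaker of the two modes.

**Lemma 2.** *There is $\gamma\in(0,\frac14]$ such that the following hold for $r\le h$.*

*(a) $m(r,r)\le Cr^{4\gamma}$.*

*(b) $\displaystyle r^{1-n}\int_{B'_r}\sup_{|t-t_0|<h}|\theta(t,y)|\,dy\le\frac Ch+\frac{Ch}{r^2}\big(m(4h,2r)+r\big)$.*

*(c) Let $Y$ be the set of $y\in B'_r$ for which $w(\cdot,y)$ takes each sign on a subset of positive measure of $(t_0-h,t_0+h)$. Then*

$$|Y|\le Ch^2r^{n-3}\big(m(4h,2r)+r\big).$$

**Proof.** (a) One of $w^\pm$ vanishes on at least half of $B_r$. For that sign, De Giorgi's lemma [14, Chapter 7] gives

$$\sup_{B_{r/2}}w^\pm\le(1-c)\sup_{B_{2r}}w^\pm+Cr.$$

For large $C_1$, the product of the two quantities $\sup_{B_r}w^\pm+C_1r$ therefore decreases by a fixed factor when $r$ is divided by four. This proves (a).

(b) Test (2.4) with $\eta\min\{w^\pm/\delta,1\}$, where $\eta\ge0$, and let $\delta\to0$. We find that

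$$\mu_\pm:=\operatorname{div}(A_\pm\nabla w^\pm)+|\operatorname{div}G|$$

are non-negative measures. By (2.2), (2.5) and (2.7),

$$\mu_\pm(B_\rho)+\int_{B_\rho}|\operatorname{div}G|\le C\rho^{n-2}\big(\sup_{B_{4\rho}}w^\pm+\rho\big).$$

Moreover, $\theta_t=\mu_--\mu_++\operatorname{div}G$. So $\theta_t$ is a measure, and $(\theta_t)^\pm\le\mu_\mp+|\operatorname{div}G|$.

By slicing [15, Section 3.11], $\theta(\cdot,y)$ has bounded variation for a.e. $y$. Let $N_\pm(y)$ be its positive and negative variations on $(t_0-2h,t_0+2h)$. Covering $Q(2h,r)$ by at most $Ch/r$ balls of radius $r/4$, we obtain

$$\min_\pm\int_{B'_r}N_\pm\,dy\le Chr^{n-3}\big(m(4h,2r)+r\big). \tag{2.8}$$

Since $|\chi|\le1$, each of the intervals $(t_0-2h,t_0-h)$ and $(t_0+h,t_0+2h)$ contains a set of positive measure where $\theta\le C/h$, and one where $\theta\ge-C/h$. Comparison with these instants gives

$$\sup_{|t-t_0|<h}|\theta(t,y)|\le C/h+\min\{N_+(y),N_-(y)\}.$$

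Together with (2.8), this proves (b).

(c) For a.e. $y\in Y$, the absolutely continuous function $\chi(\cdot,y)$ equals $1$ and $-1$ at two instants where $\theta(\cdot,y)$ is continuous and zero. Between them, $|\theta|\ge c/h$ on a set of positive measure. Hence both $N_+(y)$ and $N_-(y)$ are at least $c/h$, and (2.8) applies. $\square$

### Stage III: From the weaker mode to the whole gradient

Let $\mathcal E(r)=\langle|\nabla u-\langle\nabla u\rangle_r|\rangle_r$.

**Lemma 3.** *For $\rho\le r\le h$,*

$$\mathcal E(\rho)\le C\frac\rho r\,\mathcal E(r)+C\Big(\frac r\rho\Big)^n\Big[\frac rh+\frac hr\big(m(4h,2r)+r\big)\Big].$$

**Proof.** By symmetry, suppose that $w^-\le m(4h,2r)$ on $Q(4h,2r)$.

Extend $L_+(x_0,u(x_0),\cdot)$ from the half-ball $\{|p|\le M,\ p_1\ge0\}$ to a smooth function $F$ on $\mathbb R^n$ with $cI\le D^2F\le CI$ and $|D^3F|\le C$. To do so, cut it off outside a neighbourhood of the half-ball. Then add a large multiple of a smooth convex function that vanishes on the half-ball, is uniformly convex outside a smaller neighbourhood, and has bounded second and third derivatives.

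On $B_r$ we have $|D^2F(\nabla u)-A_+|\le C(r+w^-)$. On $\{w<0\}$, the $yy$ blocks of $A_+$ and $A_-$ differ by at most $Cw^-$, by (H2). Their other entries multiply components of $\nabla w$ in (2.3). Consequently,

$$|\operatorname{div}DF(\nabla u)|\le C\big(1+|\theta|+|\nabla w^-|+(r+w^-)|D^2u|\big).$$

By (2.2), (2.7) and Lemma 2(b), $r\langle|\operatorname{div}DF(\nabla u)|\rangle_r$ is at most $C$ times the bracket in the statement.

Let $v\in u+H_0^1(B_r)$ solve $\operatorname{div}DF(\nabla v)=0$. The difference $u-v$ solves a linear uniformly elliptic equation with right side $\operatorname{div}DF(\nabla u)$. Duality with the $L^\infty$ estimate [16, Theorem 8.16] gives

$$\langle|\nabla u-\nabla v|\rangle_r\le Cr\langle|\operatorname{div}DF(\nabla u)|\rangle_r.$$

By minimality, $\langle|\nabla v|^2\rangle_r\le C$. The De Giorgi and Schauder estimates, applied to the derivatives of $v$, then give

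$$\sup_{B_{r/2}}|D^2v|\le Cr^{-1}\langle|\nabla v-\langle\nabla u\rangle_r|\rangle_r.$$

The lemma follows from the last two inequalities. $\square$

Fix $\varepsilon\in(0,1]$. For large $K$, define

$$\omega_K(r)=K(r^{1/2}+\varepsilon r^\gamma),\qquad h_K(r)=r/\omega_K(r).$$

All constants below are independent of $K$ and $\varepsilon$.

**Definition 1.** The point $x_0$ has *property $\Pi_K$* if $m(h_K(r),r)\le\omega_K(r)^2$ whenever $\omega_K(r)\le1$.

For such radii, $r\le h_K(r)\le K^{-2}$. For $N\ge1$ we have $\omega_K(N^2r)\le N\omega_K(r)$ and $h_K(N^2r)\ge Nh_K(r)$. Thus $\Pi_K$ implies

$$m\big(Nh_K(r),Nr\big)\le(1+M)N^2\omega_K(r)^2 \tag{2.9}$$

whenever the cylinder lies in $B_2$. Indeed, we apply $\Pi_K$ at radius $N^2r$ if $\omega_K(N^2r)\le1$, and use $m\le M$ otherwise.

**Lemma 4.** *(a) If $K\ge C/\varepsilon$, every point of $B_1$ has property $\Pi_K$.*

*(b) If every point of an open set has property $\Pi_K$, then $|\nabla u(x)-\nabla u(x')|\le C\omega_K(|x-x'|)$ on that set.*

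**Proof.** (a) As $r\le h_K(r)\le r^{1/2}$, Lemma 2(a) gives $m(h_K(r),r)\le Cr^{2\gamma}\le(K\varepsilon r^\gamma)^2$.

(b) Take $h=h_K(r)$ in Lemma 3. By (2.9) and $r\le\omega_K(r)^2$, the bracket is at most $C\omega_K(r)$. Since $\omega_K(\tau r)\ge\tau^{1/2}\omega_K(r)$ for $\tau\le1$, a small fixed $\tau$ gives

$$\frac{\mathcal E(\tau r)}{\omega_K(\tau r)}\le\frac12\,\frac{\mathcal E(r)}{\omega_K(r)}+C.$$

Start at the radius where $\omega_K=1$, at which $\mathcal E\le2M$. We obtain $\mathcal E(r)\le C\omega_K(r)$. Since $\sum_k\omega_K(2^{-k}r)\le C\omega_K(r)$, Campanato's summation of dyadic means proves (b). $\square$

With $\varepsilon=1$, this already shows that $\nabla u$, and hence $A_\pm$, are bounded in $C^\gamma(B_1)$.

### Stage IV: A two-phase lemma

For $0<\beta<1$, write the first Dirichlet eigenvalue of a cap of $S^{n-1}$ of relative measure $\beta$ as $a(\beta)(a(\beta)+n-2)$, with $a(\beta)>0$. The function $a$ is smooth and decreasing, with $a(0^+)=\infty$ and $a(\frac12)=1$.

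We use two published facts ([9]; see [17, Chapter 2] for the case of equality). Caps minimize the first eigenvalue among sets of given measure. Moreover,

$$a(\beta)+a(1-\beta)\ge2,\quad\text{with equality only if }\beta=\tfrac12. \tag{2.10}$$

Put $\alpha=\min\{a,3\}$, with $\alpha(0)=3$ and $\alpha(1)=0$. There are $C_0,c_0>0$ such that

$$\alpha(\beta_+)+\alpha(\beta_-)-2+C_0\beta_0\ge c_0\big(\tfrac34-\alpha(\beta_\pm)\big)^+ \tag{2.11}$$

whenever $\beta_\pm\in[0,1]$ and $\beta_0\ge(\beta_++\beta_--1)^+$.

To see this, choose a small $\eta>0$ with $\alpha=3$ on $[0,2\eta]$. If $\beta_0\ge\eta$ or $\min\beta_\pm\le2\eta$, the left side is at least $1$ for large $C_0$. Otherwise $\beta_\pm\in[\eta,1-\eta]$, where $\alpha$ is Lipschitz, so $\alpha(\beta_\mp)\ge\alpha(1-\beta_\pm)-C_0\beta_0$. Then (2.11) follows from (2.10) and compactness.

Now fix $0<r\le R\le1$, $\Lambda\ge1$ and $\kappa>0$. In this stage, constants depend only on $n,\Lambda,\kappa$.

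**Definition 2.** A bounded continuous function $v\ge0$ in $H^1(B_R)$ is *admissible* if

$$\operatorname{div}(A\nabla v-G)=0\quad\text{in }\{v>0\},$$

for some symmetric $A$ with $\Lambda^{-1}I\le A\le\Lambda I$ and some field $G$, such that for every $s\in[r,R]$,

$$|A-I|\le\Lambda s^\kappa,\qquad|G|\le s^{1/2}\qquad\text{in }B_s.$$

For such a function, let $\beta(s)$ be the relative measure of $U=\{v>0\}$ in $\partial B_s$, and put

$$S(s)=\sup_{B_s}v,\qquad\Gamma(\rho,s)=\exp\Big(-\int_\rho^s\alpha(\beta(\tau))\frac{d\tau}\tau\Big).$$

Since $0\le\alpha\le3$, changing either argument of $\Gamma$ by a bounded factor changes $\Gamma$ by a bounded factor.

**Lemma 5.** *If $v$ is admissible and $r\le s\le R$, then*

$$S(r)\le C\,\Gamma(r,s)S(s)+C\int_r^s\Gamma(r,\tau)\tau^{1/2}\,d\tau.$$

**Proof.** Write $\|\phi\|_\rho=\langle|\phi|^2\rangle_\rho^{1/2}$. We first recall the classical growth estimate of Carleman and Huber, as used in [9]. If $\phi\ge0$ is subharmonic, belongs to $H^1(B_s)$ and vanishes outside $U$, then

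$$\|\phi\|_\rho\le C\,\Gamma(\rho,s)\|\phi\|_s\qquad(\rho\le s). \tag{2.12}$$

Indeed, let $q(\tau)$ be the mean of $\phi^2$ on $\partial B_\tau$, and let $J=\tau q'+(n-2)q$. Since $\Delta\phi^2\ge2|\nabla\phi|^2$, the distribution $J'$ is at least $2\tau$ times the spherical mean of $|\nabla\phi|^2$. The eigenvalue bound and the inequality $\phi_\tau^2+\alpha^2\phi^2/\tau^2\ge2\alpha\phi\phi_\tau/\tau$ then give $J'\ge2\alpha J/\tau$. Also $q'\ge0$, $q\le J$ and $\int_{s/4}^{s/2}J\,d\tau/\tau\le C\|\phi\|_s^2$. This proves (2.12).

Put $s_k=2^kr$. The lemma is trivial if $s\le8r$, so we may decrease $s$ and assume $s=s_{N+1}$ with $N\ge2$. In $U$ we have $\Delta v=\operatorname{div}E$, where $E=G+(I-A)\nabla v$. Caccioppoli's inequality gives

$$s_k\|E\|_{s_k}\le C\delta_k,\qquad\delta_k:=s_k^{3/2}+s_k^\kappa S(s_{k+1}),\qquad1\le k\le N.$$

Let $E_1$ be the restriction of $E$ to $B_{s_1}$, and for $k\ge2$ let $E_k$ be its restriction to $B_{s_k}\setminus B_{s_{k-1}}$. Solve $\Delta v_k=\operatorname{div}E_k$ in $H_0^1(U\cap B_{s_N})$, extend $v_k$ by zero, and set $v_0=v-\sum_{k=1}^Nv_k$.

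The energy estimate and Sobolev's inequality, applied to each $v_k$ and to their sum, give

$$\|v_k\|_{s_k}\le C\delta_k,\qquad\|v_0\|_{s_N}\le S(s)+C\delta_N.$$

For $k\ge2$, the function $|v_k|$ is subharmonic in $B_{s_{k-1}}$. Likewise $|v_0|$ is subharmonic in $B_{s_N}$. All these functions vanish outside $U$.

We apply (2.12) to them and use the local bound $S(s_0)\le C\|v\|_{s_1}+Cs_1^{3/2}$. This gives the case $j=0$ of

$$S(s_j)\le C\,\Gamma(s_j,s)S(s)+C\sum_{k=j+1}^N\Gamma(s_j,s_k)\delta_k\qquad(0\le j\le N).$$

The other cases follow in the same way, starting from $s_j$.

Set $Y_j=\Gamma(r,s_j)S(s_j)$ and $Z=Y_{N+1}+\sum_{k=1}^N\Gamma(r,s_k)s_k^{3/2}$. Then

$$Y_j\le CZ+C\sum_{k=j+1}^{N+1}s_k^\kappa Y_k.$$

As $\sum s_k^\kappa\le C$, the discrete Gronwall inequality yields $Y_0\le CZ$, which proves the lemma. $\square$

**Lemma 6.** *Let $v_+$ and $v_-$ be admissible, possibly with different coefficients. Suppose that $v_\pm\le R$, that $\operatorname{osc}_{B_s}v_\pm\le s^{1/2}$ for $r\le s\le R$, and that*

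$$\int_{\{v_+v_->0\}\cap(B_R\setminus B_r)}|x|^{-n}\,dx\le\Lambda. \tag{2.13}$$

*Then $\min\{S_+(r),S_-(r)\}\le Cr$.*

**Proof.** Put $e_\pm(s)=(s/r)\Gamma_\pm(r,s)$. Lemma 5 becomes

$$\frac{S_\pm(r)}r\le Ce_\pm(s)\frac{S_\pm(s)}s+C\int_r^se_\pm(\tau)\tau^{-1/2}\,d\tau. \tag{2.14}$$

Let $\beta_0(s)$ be the relative measure of $\{v_+v_->0\}$ in $\partial B_s$, and let $\delta(s)\ge0$ be the left side of (2.11). Define

$$P(s)=\exp\Big(-\int_r^s\delta\,\frac{d\tau}\tau\Big),\qquad X_\pm(s)=\frac{s^{1/2}}{e_\pm(s)}.$$

By (2.13), $e_+e_-\le CP\le C$.

Since $X_\pm(r)\le1$, there is a largest $s_*\in[r,R]$ such that both $X_+$ and $X_-$ are at most $2$ on $[r,s_*]$. On this interval, (2.11) gives

$$s(PX_\pm)'=\big(\alpha(\beta_\pm)-\tfrac12-\delta\big)PX_\pm\ge\tfrac14PX_\pm-C\delta P=\tfrac14PX_\pm+CsP'.$$

Hence $\int_r^{s_*}PX_\pm\,ds/s\le C$. Since $e_\mp s^{1/2}=e_+e_-X_\pm\le CPX_\pm$, the integral in (2.14) is bounded at $s=s_*$ for both signs.

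It remains to bound the first term of (2.14) for one sign.

(i) If $s_*=R$, one of $e_\pm(R)$ is at most $C$, and $S_\pm(R)\le R$.

(ii) If $s_*<R$, then, say, $e_+(s_*)=\frac12s_*^{1/2}<1$. The function $v_+$ must vanish somewhere in $B_{s_*}$, since otherwise $e_+(s_*)=s_*/r\ge1$. Therefore $S_+(s_*)\le s_*^{1/2}$, and $e_+(s_*)S_+(s_*)/s_*\le\frac12$. $\square$

### Stage V: Reduction of $K$

**Lemma 7.** *There is $K_0$, independent of $\varepsilon$, with the following property. If $K\ge K_0$ and $\Pi_K$ holds throughout $B_{1/K}(x_0)\subset B_1$, then $\Pi_{K/2}$ holds at $x_0$.*

**Proof.** Take $r$ with $\omega_K(r)\le2$, and put

$$h=2h_K(r),\qquad\Theta=\omega_K(r)/r^{1/2}\ge K.$$

Then $r\le h\le\min\{2r^{1/2},4K^{-2}\}$. We shall prove that $m(h,r)\le C\Theta r$. This suffices for large $K$, because $\omega_{K/2}(r)^2=\Theta^2r/4$.

We may suppose $m(h,r)>0$. Let $w^\pm$ attain their maxima over $\overline{Q(h,r)}$ at the points $(t_\pm,y_\pm)$. The closed cylinder also contains a zero $\bar x$ of $w$.

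By (H2), $A_+(\bar x)$ and $A_-(\bar x)$ have the same $yy$ block. Let $T'$ be its positive square root. We can then factor

$$A_\pm(\bar x)=T_\pm T_\pm^{\mathsf T},\qquad T_\pm=\begin{pmatrix}\tau_\pm&d_\pm^{\mathsf T}\\0&T'\end{pmatrix},$$

with $T_\pm$ and their inverses bounded. Define

$$v_\pm(\xi)=\frac{w^\pm\big((t_\pm,y_0)+T_\pm\xi\big)}{C_1\Theta}.$$

We apply Lemma 6 with inner radius $r_1=C_2r$ and outer radius $R=c_1/K$. The constant $C_2\ge1$ is chosen so that the images of $B_{r_1}$ contain the points $(t_\pm,y_\pm)$. The constant $c_1$ is chosen so that, for large $K$, the images of $B_R$ lie in $B_{1/K}(x_0)$. For large $K$ we also have $r_1\le R$. Let $r_1\le s\le R$.

*The coefficients.* The images of $B_s$ lie within $C(h+s)\le Cs^{1/2}$ of $\bar x$. Since $A_\pm\in C^\gamma$, the transformed matrices $T_\pm^{-1}A_\pm T_\pm^{-\mathsf T}$ differ from $I$ by at most $Cs^{\gamma/2}$ on $B_s$.

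*The oscillations.* By Lemma 4(b), the oscillations of $w^\pm$ and $G_\pm$ on these images are at most $C\omega_K(s)\le C\Theta s^{1/2}$. Subtract the constants $G_\pm(t_\pm,y_0)$ in (2.6). For large $C_1$, the functions $v_\pm$ are then admissible, with $\operatorname{osc}_{B_s}v_\pm\le s^{1/2}$ and $v_\pm\le M/(C_1K)\le R$.

*The overlap.* The two images of a point $\xi=(\xi_1,\xi')$ lie on the same time line, namely $y=y_0+T'\xi'$. If $\xi\in B_s$ and $v_+(\xi)v_-(\xi)>0$, then $w$ takes both signs on that line within time $C(h+s)$ of $t_0$. Lemma 2(c) gives

$$s^{-n}\big|\{v_+v_->0\}\cap B_s\big|\le C\Big(1+\frac hs\Big)^2\Big(m\big(C(h+s),Cs\big)+s\Big).$$

If $s\ge h$, the right side is at most $Cs^{4\gamma}$, by Lemma 2(a). If $s\le h$, we use $h\le2h_K(s)$ and (2.9) to bound it by

$$C\frac{h^2}{s^2}\omega_K(s)^2=4C\frac{r^2\omega_K(s)^2}{s^2\omega_K(r)^2}\le4C\frac rs.$$

Summation over dyadic values of $s$ proves (2.13), with a fixed $\Lambda$.

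Lemma 6 now gives $m(h,r)\le C\Theta r$. $\square$

**Proof of Theorem 3.** Take $K_0\ge2$. By Lemma 4(a), property $\Pi_{2^jK_0}$ holds on $B_1$ for some $j$, depending on $\varepsilon$. Apply Lemma 7 $j$ times. The total loss of radius is less than $1/K_0$, so $\Pi_{K_0}$ holds on $B_{1/2}$ for every $\varepsilon$.

Letting $\varepsilon\to0$ in Lemma 4(b), we obtain

$$|\nabla u(x)-\nabla u(x')|\le C|x-x'|^{1/2}\qquad(x,x'\in B_{1/2}).$$

The smooth changes of variables of Stage I preserve this conclusion. $\square$

## 3. Smooth transition

We now describe how a solution passes from one side of the kink to the other. We use local coordinates in which $b=e_1$, so that the integral curves of $b$ are the lines $y=\text{const}$.

**Theorem 4.** *Assume (H1) and (H2). Let $u$ be a solution of $(P_3)$, and let $w=u_t-f(x,u)$. Every point has a neighbourhood $I\times B'$ in which the following hold, with $C$ depending on the same quantities as in Theorem 3.*

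*(i) For every pair of points,*

$$\min\{w^+(t,y),\,w^-(t',y')\}\le C\big(|t-t'|^2+|y-y'|\big).$$

*(ii) There is a measurable function $\ell$ on $B'$, positive a.e., with*

$$\int_{B'}\frac{dy}{\ell(y)}\le C.$$

*For a.e. $y$, any two instants of $I$ at which $w(\cdot,y)$ has opposite signs are separated by an interval of length at least $\ell(y)$ on which $u_t=f(x,u)$. In particular, such a line has finitely many reversals in $I$.*

*(iii) If $n=1$, every reversal in $I$ passes through an interval of length at least $1/C$ on which $u'=f(t,u)$.*

**Proof.** The substitution of Stage I multiplies $w$ by a positive factor, bounded above and below. We may therefore use the normalization of Section 2.

(i) Let $\varepsilon\to0$ in $\Pi_{K_0}$. At every centre in $B_{1/2}$ we obtain

$$m(r^{1/2}/K_0,\,r)\le K_0^2r\qquad(r<K_0^{-2}).$$

For two distinct nearby points, take one as the centre and $r=2K_0^2|t-t'|^2+2|y-y'|$.

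(ii) Set

$$\ell(y)=\frac2{1+\sup_{t\in I}|\chi_t(t,y)|}.$$

Lemma 2(b), with $h=r$ fixed, bounds $\int dy/\ell$. For a.e. $y$, the function $\chi(\cdot,y)$ is Lipschitz. Since $w$ is continuous, $\chi=\pm1$ at every instant of that line where $\pm w>0$.

Between two instants of opposite sign there is an interval on whose interior $|\chi|<1$, and at whose end points $\chi$ takes the values $1$ and $-1$. On that interval $w=0$, and its length is at least $\ell(y)$.

(iii) In this case $y$ consists only of the variables added in Stage I, so $\ell$ is constant. $\square$

In terms of (1.1), almost every plant shuts down for a while at each reversal. Coupling may suppress this pause for exceptional plants. Even those need a time of order at least $\sqrt v$ to pass from pumping at a small rate $v$ to generating at the same rate.

## 4. Application to a model problem

Consider $L(p)=\frac12|p|^2+|p_1|$. By convexity, a Lipschitz function is a solution as soon as

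$$\operatorname{div}(\nabla u+\chi e_1)=0,\qquad|\chi|\le1,\qquad\chi=\pm1\text{ on }\{\pm u_t>0\}. \tag{4.1}$$

**Theorem 5.** *Let $n\ge2$ and $L(p)=\frac12|p|^2+|p_1|$.*

*(i) There is a solution near the origin that belongs to no class $C^{1,\nu}$, $\nu>1/2$, in any neighbourhood of the origin. It satisfies $u_t(t,0)>0$ for $t<0$ and $u_t(t,0)<0$ for $t>0$.*

*(ii) With constants depending only on the quantities allowed in Theorem 4, the exponent of $|t-t'|$ in its part (i) cannot be increased. Nor can $1/\ell$ be replaced by $1/\ell^q$, $q>1$, in its part (ii).*

**Proof.** It suffices to take $n=2$ and then add variables.

(i) Let $y^{1/3}$ denote the real cube root, and let $y^{2/3}$ be its square. In a small disc about the origin, put

$$D_+=\{t<y^{1/3}-3y^{2/3}\},\qquad D_-=\{t>y^{1/3}+3y^{2/3}\},$$

and let $D_0$ be the remaining set.

The polynomials

$$\Xi_\pm(\zeta)=\zeta\mp3\zeta^2+i\zeta^3$$

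are conformal near $0$. They send a real number $v$ to the point $t=v\mp3v^2$, $y=v^3$ of $\partial D_\pm$. Since $\Xi_\pm'(0)=1$, they map $\{\pm\operatorname{Im}\zeta>0\}$ locally onto $D_\pm$. Define

$$u_y+iu_t=\begin{cases}\Xi_\pm^{-1}(t+iy)&\text{in }D_\pm,\\ y^{1/3}&\text{in }D_0,\end{cases}\qquad\chi=\begin{cases}\pm1&\text{in }D_\pm,\\[2pt] \dfrac{y^{1/3}-t}{3y^{2/3}}&\text{in }D_0\setminus\{0\}.\end{cases}$$

The field $(u_t,u_y)$ is continuous and curl-free in each piece. It is therefore the gradient of a $C^1$ function $u$.

This function is harmonic in $D_\pm$, where $\pm u_t>0$. Inside $D_0$ we have $u_t=0$ and $u_{yy}=1/(3y^{2/3})=-\chi_t$. Thus the bounded field $\nabla u+\chi e_1$ is divergence-free in each piece and continuous away from the origin. This proves (4.1). The assertion about the line $y=0$ follows from the definition of $D_\pm$.

For small $v_1>0$, choose the small number $v_2>v_1$ with $v_1+3v_1^2=v_2-3v_2^2=:t$. As $v_1\to0$, we have $v_2-v_1\sim6v_1^2$ and $v_2^3-v_1^3\sim18v_1^4$. Hence

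$$\frac{u_y(t,v_2^3)-u_y(t,v_1^3)}{(v_2^3-v_1^3)^{1/2}}\longrightarrow\sqrt2,$$

which excludes every exponent greater than $1/2$.

(ii) For $0<c<1$, define

$$Z(s)=\max\{-1,\min\{1,s/c^2\}\},\qquad W(s)=\frac{s-c^2Z(s)}{1+c^2}.$$

Evaluate these functions at $s=y-ct$, and set

$$u_t=W,\qquad u_y=t+c(W+Z),\qquad\chi=Z,\qquad u(0)=0.$$

The identity $(1+c^2)W'+c^2Z'=1$ shows that this defines a function $u$, and (4.1) is immediate. These solutions are locally Lipschitz uniformly in $c$.

On the line $y=0$ we have $u_t(\mp2c,0)=\pm c^2/(1+c^2)$. This proves the first assertion.

Each line has a single reversal, with a pause of length $2c$. In a fixed neighbourhood of the origin, this reversal occurs for a set of values of $y$ of measure comparable to $c$. Hence $\int\ell^{-q}\,dy$ is at least a fixed multiple of $c^{1-q}$, which is unbounded as $c\to0$ if $q>1$. $\square$

## 5. Conclusions and perspectives

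Under (H1) and (H2), the two parts of the smooth transition theorem behave differently in several variables. Continuity of the derivative survives for every locally Lipschitz minimizer, and its optimal form is $C^{1,1/2}$ in every dimension $n\ge2$. The pause between the two modes survives on almost every line, but can be absent on exceptional ones.

The inequality constraints on the velocity considered in [1] have not been treated here. For $n\ge2$ they require a further hypothesis: under the constraint $u_t\ge0$, every Lipschitz function of $y$ alone is a local minimizer, since it admits no non-zero compactly supported variation.

Two other questions remain open here. One is whether $b\cdot\nabla u-f$ is always locally Lipschitz. The other is whether Theorem 3 extends to kinks along curved hypersurfaces in the gradient variable.
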